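# The Exact Approximation Exponent of the Random Projection Filter Bank with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Projection Filter Bank (RPFB) of Farahmand, Pourazarm and Nikovski approximates a stable linear filter by combining $n$ first-order filters whose poles are drawn uniformly from a disk of radius $\rho<1$. Their guarantee for bounded weights has order $\sqrt{\log n/n}$. We determine how far it can be improved. For fixed $\rho$, a fixed number of target poles, and fixed $\ell_2$ bounds on the complex weights, the worst-case error is

$$\rho^{(c+o(1))\sqrt{n/\log n}\,\log\log n}$$

in probability. Here $c=(1+\lambda)/4=1.1477\ldots$, where $\lambda\log\lambda=\lambda+1$. The lower bound comes from a pole-free hole of an explicit shape at the rim of the disk. The upper bound rests on a proof that this shape is optimal. That proof also gives the best constant, as the exceptional area tends to zero, in the planar Remez inequality for the disk.

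## 1 Introduction

This paper gives matching lower and upper bounds on the approximation exponent of RPFB [Farahmand et al., 2017]. RPFB passes a time series through $n$ random autoregressive filters and learns a readout of their outputs. Its statistical analysis needs a bound on the readout weights. Under such a bound, Theorem 6 in the extended version of that paper moves each target pole to the nearest random pole and obtains an error of order $\sqrt{\log n/n}$.

Related arguments based on nearby poles appear in Fisher et al. [2022] and Jere et al. [2023]. With unrestricted weights, the least-squares error for one pole is classically expressed by a Blaschke product [Heuberger et al., 2005], but that formula does not keep the weights bounded.

With bounded weights, the problem is dual to the stable recovery of analytic functions from samples. On an interval, stable recovery is at best root-exponential for equispaced samples [Platte et al., 2011]. Xu and Zhang [2024] extend this obstruction to random samples, identifying the power of $n$ in the exponent. In the other direction, the stability theorem of Cohen et al. [2013], applied to polynomials on the disk, leads to an exponent of order $\sqrt{n/\log n}$. These results identify neither the true order of the exponent nor its constant.

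The main contribution of this work is to find both (Section 4). Fix $\rho$, the number of target poles, and the $\ell_2$ bounds on the weights. We show that $n$ random filters then have the same worst-case error exponent as a window of length

$$(1.1477\ldots+o(1))\sqrt{n/\log n}\,\log\log n .$$

So the original guarantee improves from polynomial to nearly root-exponential, and no further. The general result, Theorem 8, also tracks the confidence level, the weight bound and $\rho$ over a stated range of parameters. It covers a fixed target pole on the rim as well.

The second contribution is an inequality that supplies the constant (Section 3). Suppose that a polynomial of degree $\nu$ is bounded by one on the unit disk, outside a set of small area $s$. Erdélyi et al. [1994] show that it is at most $\exp(C\nu\sqrt s)$ on the whole disk; see Andrievskii [2006] for extensions that are sharp up to constants. For arc length on the circle, the sharp inequality is due to Tikhonov and Yuditskii [2020]. For area, we prove that the best $C$ tends to $0.3475\ldots$ as $s\to0$. We know of no earlier determination of this constant.

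## 2 Approximating Filters with Bounded Weights

Let $\rho=1-\varepsilon_0\in(0,1)$, $1\le p\le\infty$ and $1/p+1/q=1$. The filter with pole $a$ has impulse response $h_a=(a^t)_{t\ge0}$. The random poles are $Z_k=\rho\zeta_k$, where $\zeta_1,\dots,\zeta_n$ are independent and uniform in the closed unit disk $\mathbb D$. The target space and the RPFB space are

$$\mathcal H=\Big\{\sum_{m=1}^M w_mh_{a_m}:|a_m|\le\rho,\ \|w\|_p\le\Lambda\Big\},\qquad \tilde{\mathcal H}=\Big\{\sum_{k=1}^n\alpha_kh_{Z_k}:\|\alpha\|_p\le\Lambda'\Big\}.$$

Weights are complex, as in a partial fraction expansion. The prediction theorem of Farahmand et al. [2017] uses $p=2$ and $\Lambda'=\Lambda$. We study

$$\mathcal E_n=\sup_{h\in\mathcal H}\ \min_{\tilde h\in\tilde{\mathcal H}}\|h-\tilde h\|_1 .$$

The $\ell_1$ distance is the largest output error over inputs bounded by one. Restricting to real inputs changes it by at most a factor of two.

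It is enough to consider one target pole. Define the relative errors

$$E(a,L)=\varepsilon_0\min_{\|\alpha\|_p\le L}\Big\|h_a-\sum_k\alpha_kh_{Z_k}\Big\|_1,\qquad E(L)=\max_{|a|\le\rho}E(a,L).$$

Then

$$\mathcal E_n=\frac{\Lambda M^{1/q}}{\varepsilon_0}\,E\Big(\frac{\Lambda'}{\Lambda M^{1/q}}\Big).\tag{1}$$

For "$\le$", approximate each pole separately and use $\|w\|_1\le\Lambda M^{1/q}$. For "$\ge$", take equal poles and equal weights.

We write $\|f\|=\max_{\mathbb D}|f|$ and $\|f\|_\zeta=\|(f(\zeta_k))_{k\le n}\|_q$. Let $\mathcal F$ be the set of power series $\sum_tc_tz^t$ with $|c_t|\le\rho^t$.

**Lemma 1.** *For $\xi\in\mathbb D$,*

$$E(\rho\xi,L)=\varepsilon_0\sup_{f\in\mathcal F}\big\{|f(\xi)|-L\|f\|_\zeta\big\}.$$

*Proof.* By the Hahn–Banach theorem, the $\ell_1$ distance from $h$ to a convex balanced set $B$ is the supremum of $|\langle x,h\rangle|-\sup_{\tilde h\in B}|\langle x,\tilde h\rangle|$ over $\|x\|_\infty\le1$. With $c_t=x_t\rho^t$ we have $\langle x,h_{\rho z}\rangle=f(z)$. The duality of $\ell_p$ and $\ell_q$ evaluates the inner supremum. ∎

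The error is therefore governed by functions that are large at one point and small at all the random points. Such a function can exploit a hole among the $\zeta_k$. The probability of a hole depends only on its area, so we need the best shape of a given area.

## 3 The Optimal Hole

We magnify the rim until it becomes the real axis, with the disk below it. Write $w=x+iy$ and $\mathbb H=\{y>0\}$, and let $|S|$ denote area. Define

$$\lambda\log\lambda=\lambda+1,\qquad\lambda=3.5911\ldots,\qquad\gamma=\frac{1+\lambda}{\sqrt8}=1.6232\ldots$$

The standard facts (A1)–(A4) used below are stated in Appendix A.

### 3.1 A Sharp Inequality in the Half-Plane

**Theorem 2.** *Let $u$ be subharmonic on $\mathbb C$, with $u-y^+$ bounded above and $u(0)\ge0$. Then*

$$|\{u>0,\ y<0\}|\ge\pi\gamma^2u(0)^2 .$$

*Equality holds for a function $u_*$ with $u_*(0)=1$.*

The reduction to simply connected domains uses polarization [Wolontis, 1952; Brock and Solynin, 2000], a familiar tool in minimal area problems. We prove the version that we need. After this reduction, the problem is convex in conformal coordinates.

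*Proof.* **Step 1: The extremal domain.** On $\mathbb H$, let $s(z)=\sqrt{z^2+1-\lambda^2}$, with $s\sim z$ at infinity. Using the principal logarithm, set

$$\phi_*(z)=\frac12\Big[z+s+i\lambda\log\frac{z+i}{s+i\lambda}\Big],\qquad g_*=\operatorname{Im}(z-\phi_*).$$

Since $s(i)=i\lambda$, the definition of $\lambda$ gives $\phi_*(i)=0$. Direct calculation gives

$$2\phi_*'-1=\frac{i\lambda}{z+i}+\frac z{s+i\lambda}=\frac{\lambda+zs}{1+z^2},\qquad \phi_*(z)=z+\frac{(\lambda-1)^2}{4z}+O(z^{-2}).$$

Put $x_0=\sqrt{\lambda^2-1}$. For real $|x|\ge x_0$ we have $g_*(x)=0$ and $xs(x)\ge0$. For $|x|<x_0$ we have $s=i\sigma$ with $0<\sigma<\lambda$, and $2g_*(x)=\lambda\operatorname{artanh}(\sigma/\lambda)-\sigma>0$. Hence

$$2\operatorname{Re}\phi_*'(x)-1\ge\frac\lambda{1+x^2},\quad\text{with equality wherever }g_*(x)\ne0.\tag{2}$$

In particular $\operatorname{Re}\phi_*$ increases on $\mathbb R$. By the argument principle, $\phi_*$ maps $\mathbb H$ conformally onto the region $\Omega_*\supset\mathbb H$ above a graph.

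Let $\mathcal D(g)=\int_{\mathbb H}|\nabla g|^2$. Since $-\partial_yg_*=\operatorname{Re}\phi_*'-1$, Green's identity gives

$$|\Omega_*\setminus\mathbb H|=\int_{\mathbb R}g_*\operatorname{Re}\phi_*'\,dx=\int_{\mathbb R}g_*\,dx+\mathcal D(g_*).\tag{3}$$

The Poisson formula at $i$ gives $\int g_*/(1+x^2)\,dx=\pi$. At $iy$ with $y\to\infty$, it gives $\int g_*\,dx=\pi(\lambda-1)^2/4$. By (2),

$$|\Omega_*\setminus\mathbb H|=\frac{\pi(\lambda-1)^2}8+\frac{\pi\lambda}2=\pi\gamma^2.$$

So equality holds for $u_*=\operatorname{Im}\phi_*^{-1}$, extended by zero outside $\Omega_*$.

**Step 2: Histograms.** Take a square grid having $\mathbb R$ as a grid line. Let $H$ be a finite union of its closed squares below $\mathbb R$, and let $\Omega$ be the interior of $X=\overline{\mathbb H}\cup H$.

Let $u_H$ be the continuous function that is harmonic in $\Omega$, vanishes outside $\Omega$, and has $u_H-y^+$ bounded. It is obtained by adding $y$ to the bounded solution of the Dirichlet problem with data $-y$. By (A1) it is unique and nonnegative, and hence subharmonic. We claim that

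$$|H|\ge\pi\gamma^2u_H(x)^2\qquad(x\in\mathbb R).\tag{4}$$

Suppose first that $H$ is a histogram, meaning that every square above a square of $H$ lies in $X$. Then $u_H=\operatorname{Im}\phi^{-1}$ in $\Omega$, for a Schwarz–Christoffel map $\phi(z)=z+a_0+O(1/z)$ with $a_0$ real. If $u_H(x)>0$, translation and scaling reduce us to $x=0$ and $\phi(i)=0$.

The function $g=\operatorname{Im}(z-\phi)$ then has $g(i)=1$, and its boundary values are nonnegative and compactly supported. Its gradient is $O(|z|^{-2})$ at infinity and has at worst inverse square root singularities. Green's identity therefore applies, and (3) holds for $\phi$ too. Using $\mathcal D(g-g_*)\ge0$, then (2) and the Poisson formula, we get

$$|H|=\int g\,dx+\mathcal D(g)\ge\int g\,(2\operatorname{Re}\phi_*'-1)\,dx-\mathcal D(g_*)\ge\pi\lambda-\mathcal D(g_*).$$

Both inequalities are equalities for $g=g_*$. The right side is thus $\pi\gamma^2$, which proves (4) for histograms.

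**Step 3: Polarization.** If $H$ is not a histogram, some square of $H$ lies below a square that is not in $X$. Let $w\mapsto w^*$ be the reflection in the horizontal line midway between them. In every mirror pair of squares of which only the lower lies in $X$, replace the lower by the upper. This gives $H'$ and $\Omega'$, with $|H'|=|H|$ and strictly smaller total depth. Finitely many such moves produce a histogram. It suffices to show that $u_H\le u_{H'}$ on $\mathbb R$.

Write $v=u_H$ and $v'=u_{H'}$. For $w$ on or above the line, set

$$\Theta(w)=\max\{0,\ v(w)-v'(w),\ v(w^*)-v'(w),\ v(w)+v(w^*)-v'(w)-v'(w^*)\},$$

and put $\Theta(w^*)=\Theta(w)$. This function is bounded and continuous. We check the local sub-mean inequality at a point $w$ with $\Theta(w)>0$. At least one of $w,w^*$ then lies in $\Omega$.

- If both do, both lie in $\Omega'$, and all four entries are harmonic near $w$. This suffices off the line. On the line, the last entry attains the maximum, and by its symmetry it is a minorant of $\Theta$ on both sides.
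- If exactly one does, then $w$ is above the line and $w\in\Omega'$. The second and third entries are subharmonic near $w$. One of them attains the maximum, because $v(w)v(w^*)=0$ and $v'\ge0$.

Thus $\Theta$ is subharmonic, and it is constant by (A1). It vanishes far along the line, so $\Theta=0$. This proves (4).

**Step 4: General functions.** We may assume that $A=|\{u>0,y<0\}|$ is finite. Then $U=u^+\mathbf 1_{\{y<0\}}$ is integrable. Fix $\epsilon>0$, let $\chi_r$ be a radial mollifier of radius $r$, and put

$$v(w)=(u^+*\chi_r)(w-ir)-\epsilon.$$

This function is continuous and subharmonic, and $v-y^+$ is bounded above. On $\{y\le0\}$ we have $v+\epsilon=(U*\chi_r)(\cdot-ir)$, which vanishes at infinity and tends to $U$ in $L^1$ as $r\to0$.

For small $r$, the set $\{v\ge0,y\le0\}$ is therefore compact with area at most $A+\epsilon$. Cover it by a finite union $H$ of grid squares with $|H|\le A+2\epsilon$. By (A1), $v\le u_H$, and $u_H\le y+\sup_{\mathbb R}u_H$ in $\mathbb H$. So (4) gives

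$$u(0)-\epsilon\le v(ir)\le r+\gamma^{-1}\sqrt{(A+2\epsilon)/\pi}.$$

Let $r\to0$ and then $\epsilon\to0$. ∎

Together with (A2), this has the following immediate consequence.

**Corollary 3.** *Let $u_j$ be subharmonic on disks exhausting $\mathbb C$, with $u_j(0)=1$ and $u_j\le1+y^+$. Then a subsequence converges in $L^1_{\rm loc}$ to a function $u$ with $|\{u>0,y<0\}|\ge\pi\gamma^2$.*

### 3.2 Polynomials on the Disk

We now transfer the optimal hole to the disk.

**Lemma 4.** *For $0<\tau\le1/2$, there are a polynomial $P$ of some degree $\nu\ge1$ and a set $V\subset\mathbb D$ such that*

$$P(1)=\|P\|=1,\qquad\int_V\frac{dA}{|z|^2}\le\pi\gamma^2\tau^2,\qquad|P|\le e^{-(1-\tau)\tau\nu}\ \text{ on }\mathbb D\setminus V.$$

*Proof.* Let $\psi(w)=e^{-i\tau w}$, $K=\mathbb C\setminus\psi(\Omega_*)$ and $V=\mathbb D\setminus K$. The integral bound follows by a change of variables.

The compact set $K\subset\mathbb D$ contains a disk, omits $1$, and has connected complement. Its Green function satisfies $G_K\ge\log^+|z|$. Hence $u_*-\tau^{-1}G_K\circ\psi$ is harmonic and bounded above in $\Omega_*$, with nonpositive upper limits at the boundary. By (A1), $G_K(1)\ge\tau$.

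By (A3), some polynomial of degree $\nu\ge1$ satisfies $|P(1)|\ge e^{(1-\tau)\tau\nu}\max_K|P|$. Rotate $P$ and $V$ so that $|P|$ attains its maximum over $\mathbb D$ at $1$, and divide by $P(1)$. ∎

**Corollary 5.** *Let $R(s)$ be the supremum of $\log\|P\|/\deg P$ over nonconstant polynomials with $|\{z\in\mathbb D:|P(z)|>1\}|\le s$. As $s\to0$,*

$$R(s)=(1+o(1))\,\gamma^{-1}\sqrt{s/\pi}=(0.3475\ldots+o(1))\sqrt s.$$

*Proof.* Lemma 4 with $\pi\gamma^2\tau^2=s$ gives $R(s)\ge(1-\tau)\tau$.

Suppose that the upper bound fails. Then there are $\eta>0$, areas $s_j\to0$, and corresponding polynomials $P_j$ of degrees $\nu_j$ with $\log\|P_j\|\ge\tau_j\nu_j$, where $\pi\gamma^2\tau_j^2=(1+\eta)s_j$. Rotate so that $|P_j(1)|=\|P_j\|$. Since $|P_j(z)|\le\|P_j\|\max(1,|z|)^{\nu_j}$, Corollary 3 applies to

$$u_j(w)=1+\frac1{\tau_j\nu_j}\log\frac{|P_j(e^{-i\tau_jw})|}{\|P_j\|}.$$

Where $u_j>0$, we have $|P_j|>1$. On any compact set, $w\mapsto e^{-i\tau_jw}$ is eventually injective with Jacobian $(1+o(1))\tau_j^2$. So $\liminf s_j/\tau_j^2\ge\pi\gamma^2$ along the subsequence, a contradiction. ∎

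## 4 Theoretical Guarantees

Section 4.1 turns Theorem 2 into a statement about random points. Section 4.2 combines it with Lemma 4 to obtain the main result.

### 4.1 Random Sampling near the Rim

A function chosen after the sample can place its zeros at sample points. The next lemma controls this by finding whole grid squares on which the function is not too small.

**Lemma 6.** *For $0<\tau\le1/4$ there is $W\ge1$ with the following property. Let $\theta\ge1$, and let $F$ be holomorphic in $|w|<2W$, with $|F(0)|=1$ and $|F|\le e^{\theta y^+}$. In any square grid of side $1/(W\sqrt\theta)$, consider the squares contained in $\{|w|<W,\ y<0\}$ throughout which $|F|\ge e^{-(1+\tau)\theta}$. Their total area is at least $(1-\tau)\pi\gamma^2$.*

*Proof.* Otherwise, take a counterexample $(F_j,\theta_j)$ for each $W=j$, with grid side $\sigma_j=1/(j\sqrt{\theta_j})$. Apply Corollary 3 to $u_j=1+\theta_j^{-1}\log|F_j|$ and pass to the subsequence. Choose a compact set $S\subset\{u>0,y<0\}$ with $|S|>(1-\tau)\pi\gamma^2$.

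By Jensen's formula, $F_j$ has $O(\theta_j)$ zeros in any fixed disk. The points of $S$ within $3\sigma_j$ of a zero thus have area $O(\theta_j\sigma_j^2)=o(1)$.

Let $m_j(w)$ be the mean of the negative part $u_j^-$ over the disk $B(w,3\sigma_j)$. Since $u_j^-\to u^-$ in $L^1_{\rm loc}$ and $\sigma_j\to0$, we have $m_j\to u^-=0$ in $L^1(S)$.

Outside a set of area $o(1)$, each $w\in S$ therefore has $m_j(w)\le\tau/9$ and no zero within $3\sigma_j$. Let $w'$ be in the same square as such a $w$. Then $u_j$ is harmonic on $B(w',\sigma_j)\subset B(w,3\sigma_j)$, so

$$u_j(w')\ge-9m_j(w)\ge-\tau.$$

For large $j$, all these squares qualify, and their area is at least $|S|-o(1)$. This is a contradiction. ∎

We call $f$ *$(d,b)$-peaked at $\xi$* if $|\xi|=1$, $f(\xi)\ne0$, and $f$ is holomorphic in $|z|<e^b$ with $|f(z)|\le|f(\xi)|\max(1,|z|)^d$ there.

**Lemma 7.** *For $\tau$ and $W$ as above, there is $c\in(0,1)$ with the following property. Let $N>0$ and $\omega=(1+4\tau)\gamma^{-1}\sqrt{N/n}$. Suppose that*

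$$1\le d\omega\le cN,\qquad2W\omega\le\min(b,\tau).$$

*Fix an arc $I$ of the unit circle of length at most $\omega$. With probability at least $1-e^{-N}$, every $f$ that is $(d,b)$-peaked at some $\xi\in I$ has at least $cN$ indices $k$ with*

$$|\zeta_k-\xi|\le W\omega,\qquad|f(\zeta_k)|\ge e^{-(1+\tau)d\omega}|f(\xi)|.$$

*Proof.* Use the coordinate $z=\xi_0e^{-i\omega w}$, where $\xi_0$ is the midpoint of $I$. On $Q=\{|w|<2W,\ -W<y<0\}$, this map is injective into $\mathbb D$, with Jacobian at least $(1-\tau)\omega^2$.

Fix a grid of side $1/(W\sqrt{d\omega})$. At most $4\pi W^4cN$ of its squares lie in $Q$. For small $c$, they have at most $e^{\tau N}$ unions.

Consider a union of area at least $(1-\tau)\pi\gamma^2$. The number $Y$ of sample points in its image is binomial, with

$$\mathbb EY\ge(1-\tau)^2(1+4\tau)^2N\ge(1+4\tau)N.$$

For small $c$, Markov's inequality applied to $(\tau/2)^Y$ gives

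$$\mathbb P\{Y\le cN\}\le(2/\tau)^{cN}e^{-(1-\tau/2)\mathbb EY}\le e^{-(1+2\tau)N}.$$

With probability at least $1-e^{-N}$, the image of every such union thus contains at least $cN$ points.

A point $\xi\in I$ has a real coordinate $w_0$ with $|w_0|\le1/2$. Apply Lemma 6 to $F(w)=f(\xi e^{-i\omega w})/f(\xi)$, with $\theta=d\omega$ and the grid shifted by $-w_0$. It provides one of these unions, on whose image both required inequalities hold. ∎

### 4.2 Matching Error Bounds for RPFB

We consider two settings. The first asks for a guarantee for all targets at once, as in Farahmand et al. [2017]. The second fixes the target before the bank is drawn.

- **Uniform:** $E=E(L)$ and $N=\log(\sqrt n/\delta)$.
- **Fixed:** $E=E(a,L)$ for a given $a$ with $|a|=\rho$, and $N=\log(1/\delta)$.

**Theorem 8.** *For every $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$, such that the following holds in both settings. Let $0<\delta\le1/2$ and $L>0$, and define*

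$$\ell=\log\big(LN^{1/q}\big),\qquad D=\gamma\,\ell\sqrt{n/N}.$$

*Assume that $\ell\ge C$, $N\ge C$ and $n\varepsilon_0^2\ge C\log(n/\delta)$. Then:*

*(a) $\mathbb P\{E\ge\rho^{(1+\eta)D}\}\ge(2-\eta)\delta$.*

*(b) If also $\ell\le N/C$, then $\mathbb P\{E>\rho^{(1-\eta)D}\}\le\delta$.*

*Proof.* In each part we choose $\tau$ from $\eta$, and then take $C$ sufficiently large. The assumptions imply $\sqrt{N/n}\le\varepsilon_0/\sqrt C$. In the fixed setting, rotation invariance lets us take $a=\rho$. We use the polynomials

$$J_s(z)=\frac1s\sum_{t=0}^{s-1}z^t,\qquad|J_s(z)|\le\min\Big\{1,\frac2{s|1-z|}\Big\}\quad(z\in\mathbb D).\tag{5}$$

**Part (a): The test function.** Take $P,\nu,V$ from Lemma 4, and set

$$r=\Big\lceil(1+\tau)\gamma\tau\sqrt{n/N}\Big\rceil,\qquad m=\Big\lceil\frac{(1+\tau)\ell}{(1-\tau)\tau\nu}\Big\rceil,\qquad F(z)=P(z^r)^mJ_{3r}(z)^{\lceil2\ell\rceil+3}.$$

For large $C$ we have $2\le r\le\sqrt n$ and $\varepsilon_0r\ge1$. For small $\tau$ and large $C$, the degree $d$ of $F$ satisfies

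$$d\le r\nu m+3r(2\ell+4)\le(1+2\tau)\Big[\frac{1+\tau}{1-\tau}+6\tau+\frac{\nu+12}\ell\Big]D\le(1+\eta)D.$$

Also $F(1)=1$. On the unit circle $|F|\le|J_{3r}|^2$, whose mean is $1/(3r)$. So every coefficient of $F$ has modulus at most $1/(3r)$.

For $0\le j<r$, let $\xi_j=e^{2\pi ij/r}$ and

$$V_j=\{z\in\mathbb D:z^r\in V,\ -\pi/r\le\arg(\bar\xi_jz)<\pi/r\}.$$

In the sector containing $V_0$ but outside $V_0$, we have $|P(z^r)|^m\le e^{-(1+\tau)\ell}$. Outside that sector, $|1-z|\ge2/r$ and so $|J_{3r}|\le1/3$. Therefore

$$|F|\le e^{-(1+\tau)\ell}|J_{3r}|^3\quad\text{on }\mathbb D\setminus V_0.$$

Let $\Sigma_j=\sum_k|J_{3r}(\bar\xi_j\zeta_k)|^3$. Call $j$ *good* if $V_j$ contains no sample point and $\Sigma_j\le4N/\tau^2$. For a good $j$,

$$L\|F(\bar\xi_j\,\cdot)\|_\zeta\le Le^{-(1+\tau)\ell}(4N/\tau^2)^{1/q}\le4\tau^{-2}e^{-\tau\ell}\le\tfrac12.\tag{6}$$

The function $3r\rho^dF(\bar\xi_jz)$ belongs to $\mathcal F$. Lemma 1 then gives

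$$E(\rho\xi_j,L)\ge\tfrac32\varepsilon_0r\rho^d\ge\rho^{(1+\eta)D}.$$

**Part (a): The probability of a good index.** A branch of $v\mapsto v^{1/r}$ has Jacobian at most $r^{-2}|v|^{-2}$ on $\mathbb D$. Hence $|V_j|/\pi\le\gamma^2\tau^2/r^2\le N/((1+\tau)^2n)$. For large $C$,

$$\mathbb P\{V_j\text{ contains no sample point}\}\ge e^{-N/(1+\tau)}\ge e^{-N+\tau N/2}.$$

Integrating the cube of (5) over the plane gives $\mathbb E\Sigma_j\le4n/(3r^2)\le N/\tau^2$. The summands of $\Sigma_j$ are independent and lie in $[0,1]$, so

$$\mathbb P\{\Sigma_j>4N/\tau^2\}\le\exp\big((e-1)\mathbb E\Sigma_j-4N/\tau^2\big)\le e^{-8N}.$$

In the fixed setting, $j=0$ is good with probability at least $\delta e^{\tau N/2}-\delta^8\ge2\delta$.

In the uniform setting, $re^{-N+\tau N/2}\ge K\delta$, where $K=\tau N^{-1/2}e^{\tau N/2}$. The sets $V_j$ are disjoint. By (A4), some index is good with probability at least

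$$1-e^{-K\delta}-\sqrt n\,e^{-8N}\ge2\delta(1-e^{-K/2})-\delta e^{-7N}\ge(2-\eta)\delta.$$

The first inequality uses concavity and $\delta\le1/2$. This proves (a).

**Part (b): Preparation.** Let $\tau=\eta/24$, and take $W,c,\omega$ from Lemma 7. Set

$$d=(1-\eta/2)D,\qquad b=(1-\tau)\log(1/\rho),\qquad\vartheta=e^{-bd}/\tau.$$

Then $b\ge\varepsilon_0/2$, $d\omega\ge\ell/2$ and

$$(1+\tau)d\omega\le(1-\eta/4)\ell.\tag{7}$$

For large $C$, the conditions of Lemma 7 hold. Since $D\varepsilon_0\ge\ell\sqrt C$, we also have $\vartheta\le\rho^{(1-\eta)D}$. It suffices to show that $E\le\vartheta$ with probability at least $1-\delta$.

Every $f\in\mathcal F$ satisfies

$$\max_{|z|\le e^b}|f(z)|\le\frac1{1-\rho^\tau}\le\frac1{\tau\varepsilon_0}=\frac{e^{bd}\vartheta}{\varepsilon_0}.\tag{8}$$

**Part (b): The uniform setting.** Cover the circle by $\lceil2\pi/\omega\rceil\le\sqrt n$ arcs of length at most $\omega$. With probability at least $1-\sqrt ne^{-N}=1-\delta$, the conclusion of Lemma 7 holds for all of them.

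Let $f\in\mathcal F$ have $\varepsilon_0\|f\|\ge\vartheta$. By (8) and the three circles theorem, $f$ is $(d,b)$-peaked at a point where $|f|=\|f\|$. By (7),

$$L\|f\|_\zeta\ge L(cN)^{1/q}e^{-(1-\eta/4)\ell}\|f\|\ge ce^{\eta\ell/4}\|f\|\ge\|f\|.$$

Such functions contribute at most zero in Lemma 1, and all others contribute at most $\vartheta$.

**Part (b): The fixed setting.** The maximum of $|f|$ may lie far from $1$, so we localize with $J=J_{\lceil1/\omega\rceil}$. Put $d'=d+1/\omega$. Cover the circle by the nonempty arcs

$$I_j=\{e^{it}:|t|\le\pi,\ |t-j\omega|\le\omega/2\},\qquad j\in\mathbb Z.$$

For these indices, $x_j=|j|+3\le\sqrt n$. Define

$$N_j=N+2\log x_j\le\log(n/\delta),\qquad\omega_j=\omega\sqrt{N_j/N}\le\omega\Big(1+\frac{\log x_j}N\Big).$$

We have $d'\omega_j\ge1$, $d'\omega_j/N_j\le(\ell+1)/N\le c$ and $\omega_j\le\varepsilon_0/\sqrt C$. So Lemma 7 applies to $I_j$ with parameters $N_j,d',b$. The total failure probability is at most $\delta\sum_{j\in\mathbb Z}(|j|+3)^{-2}<\delta$. We work outside these failure events.

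Let $f\in\mathcal F$ have $\varepsilon_0|f(1)|\ge\vartheta$. Then $\|fJ\|\ge|f(1)|$, and $|J|\le e^{b/\omega}$ on $|z|\le e^b$. By (8) and the three circles theorem, $fJ$ is $(d',b)$-peaked at a point of some $I_j$.

By (7), $(1+\tau)d'\omega\le(1-\eta/4)\ell+2\le N$. It follows that $(1+\tau)d'\omega_j\le(1-\eta/4)\ell+2+\log x_j$. At least $cN$ sample points therefore satisfy

$$|(fJ)(\zeta_k)|\ge\frac{e^{-(1-\eta/4)\ell-2}}{x_j}|f(1)|,\qquad\frac{|1-\zeta_k|}\omega\ge\frac{2|j|-1}\pi-W(1+\log x_j).$$

By (5), the second inequality implies $|J(\zeta_k)|\le C_1/x_j$, where $C_1$ depends only on $W$. The factors $x_j$ cancel, and

$$L\|f\|_\zeta\ge cC_1^{-1}e^{\eta\ell/4-2}|f(1)|\ge|f(1)|.$$

Lemma 1 again gives $E\le\vartheta$. ∎

**Corollary 9.** *Fix $\varepsilon_0$, $M$ and $\Lambda>0$, and let $n\to\infty$.*

*(a) If $\Lambda'>0$ and $1<p\le\infty$ are fixed, then*

$$\frac{\log\mathcal E_n/\log\rho}{\sqrt{n/\log n}\,\log\log n}\longrightarrow\frac{1+\lambda}2\Big(1-\frac1p\Big)\quad\text{in probability.}$$

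*(b) If $\Lambda'=n^\beta$, with $\beta>0$ and $1\le p\le\infty$ fixed, then $\log(1/\mathcal E_n)$ lies between two positive constant multiples of $\sqrt{n\log n}$ with probability tending to one.*

*Proof.* Use (1) and the uniform setting. Apply Theorem 8(a) with $\delta=1/2$ and arbitrarily small $\eta$, and Theorem 8(b) with $\delta=1/\log n$. In both cases $N\sim\frac12\log n$.

For (a), we have $\ell\sim q^{-1}\log\log n$, so all the conditions eventually hold for each $\eta$.

For (b), we have $\ell\sim\beta\log n$, and Theorem 8(a) applies directly. The error is nonincreasing in $\Lambda'$. For the upper bound we may therefore reduce $\beta$ until Theorem 8(b) applies with $\eta=1/2$. ∎

The quantity $D$ is an equivalent window length, because truncating $h_\rho$ after $d$ terms has relative error $\rho^d$. Each of its factors has a separate origin. The largest relevant hole has diameter of order $\sqrt{N/n}$. On the logarithmic scale, about $N$ poles surround it, and spreading the weights over them gains the factor $N^{1/q}$ in $\ell$. This is the source of the $\log\log n$. The constant $\gamma$ comes from the shape of the hole.

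*Remark 1.* Take $p=2$ and fixed parameters. Inverting Corollary 9(a) shows that error $\rho^d$ takes

$$n=\Big(\frac{32}{(1+\lambda)^2}+o(1)\Big)\frac{d^2\log d}{(\log\log d)^2}$$

filters as $d\to\infty$. For a time series of length $T$, a bank of $O(\log^2T\log\log T)$ filters thus makes the approximation error smaller than $1/T$. Farahmand et al. [2017] take $n$ of order $T^{1/3}$. We do not revisit their estimation and discrepancy terms.

*Remark 2.* The roughly quadratic cost is due to the placement of the poles. Take instead the $d$ poles $Z_k=\rho e^{2\pi ik/d}$, with $\alpha_k=d^{-1}\sum_{t<d}(a/Z_k)^t$. Parseval's identity gives $\|\alpha\|_2\le1$. The resulting filter matches the first $d$ terms of $h_a$, and its later terms have modulus at most $\rho^t$. Its relative error is at most $2\rho^d$.

*Remark 3.* The dependence on $M$ in (1) cannot be dropped, although Theorem 6 of Farahmand et al. [2017] is stated without it for all $n\ge M$. Take $p=2$, $\Lambda'=\Lambda$, $M=n$ and $h=\Lambda\sqrt n\,h_\rho$. At lag one, every $\tilde h\in\tilde{\mathcal H}$ has error at least

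$$\Lambda\big(\rho\sqrt n-\|(Z_k)\|_2\big)=\big(1-2^{-1/2}+o(1)\big)\Lambda\rho\sqrt n\quad\text{almost surely.}$$

## 5 Conclusion

We determined the approximation exponent of RPFB, including its constant, for independent uniform poles and fixed $\ell_p$ bounds ($p>1$) on complex weights. The exponent is set by the worst pole-free hole at the rim, whose shape solves an extremal problem with an explicit solution.

The constant $C$ in Theorem 8 comes partly from compactness and is not explicit, so the result gives no numerical guarantee for small banks. Two other questions remain open here: the leading constant for polynomially growing weights, and the worst-case error under a fixed $\ell_1$ bound.

## A Auxiliary Results

**(A1) Maximum principle** [Ransford, 1995, Theorem 3.6.9 and Corollary 2.3.4]. Let $\Omega\subset\mathbb C$ be an open set whose complement contains a disk. A subharmonic function on $\Omega$ that is bounded above, and has upper limit at most zero at every finite boundary point, is at most zero. A subharmonic function on $\mathbb C$ that is bounded above is constant.

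**(A2) Compactness** [Hörmander, 1983, Theorem 4.1.9]. Let $u_j$ be subharmonic on a domain and locally uniformly bounded above, and suppose that $u_j$ does not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic $u$, and $u\ge\limsup u_j$ everywhere along that subsequence.

**(A3) Bernstein's lemma** [Ransford, 1995, Theorem 5.5.7]. Let $K$ be compact, with positive capacity and connected complement. Let $G_K$ be the Green function of the complement with pole at infinity. The Fekete polynomials $P_\nu$ of $K$ satisfy $\nu^{-1}\log(|P_\nu(z)|/\max_K|P_\nu|)\to G_K(z)$ for $z\notin K$.

**(A4) Negative association** [Joag-Dev and Proschan, 1983]. Multinomial counts $Y_j$ satisfy $\mathbb P\{Y_1\ge1,\dots,Y_r\ge1\}\le\prod_{j\le r}\mathbb P\{Y_j\ge1\}$.
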